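\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\rw}{\mathsf{rw}}
\newcommand{\eps}{\varepsilon}

\title{Cost Multipliers from Priors and Samples:\\ Autobidding with User Costs in Independent Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cost multipliers recover a constant fraction of the optimal welfare in autobidding auctions with user costs, but the known multipliers are computed from the bidders' private values. We ask what they can achieve when the seller knows only the distribution of the values, and each bidder's return-on-investment (ROI) constraint must hold for every realization. For $m$ single-slot auctions with values independent across auctions, and under uniform bidding, the optimal guarantee is a $\Theta(1/\log m)$ fraction of the expected optimal welfare. It is attained with one random, announced multiplier per bidder and auction, for any number $n$ of bidders and with no assumption on the tails beyond a finite mean. It suffices to have $O(m^2\log(nm))$ samples. With one multiplier per bidder, or one per auction, the guarantee drops to $O(1/m)$. If values are also independent across bidders and the prior is known, sequential posted menus obtain $1/5$ of the expected optimal welfare.
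\end{abstract}

\section{Introduction}

An autobidder buys as much value as it can while keeping its total payment below its total value. When it wins an impression cheaply, it uses the difference to pay for impressions priced above their value. This is harmful if ads impose a cost on the users who see them. The extra impressions may cost the users more than they are worth to the advertiser, and they can cancel the whole gain from the cheap ones.

\paragraph{Cost Multipliers.}
\citet{deng2023user} showed that, for this reason, the VCG auction guarantees no positive fraction of the optimal welfare net of user costs. Their remedy is to inflate the user costs before charging for them. They obtain $1/2$ of the optimum with one cost multiplier per auction, and $1/4$ with one per bidder. As they point out, both constructions use the realized values, which are private, and they leave data-driven constructions outside their scope. We study the following question.

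\begin{quote}
\emph{How much welfare can cost multipliers guarantee if they are chosen from the distribution of the values, while the bidders respond to the realized values?}
\end{quote}

\paragraph{Challenges from Private Values.}
A seller who knows the values can collect a bidder's surplus in the auction where it arises, before the bidder spends it elsewhere. A seller with only a prior cannot. If the surplus has a heavy tail, every price collects a vanishing fraction of its expectation. Nor can the seller simply shut down the harmful auctions, since the same auction may be harmful in one realization and the main source of welfare in another. It is therefore unclear whether one can do much better than running only the best of the $m$ auctions, which gives $1/m$.

\paragraph{Our Results.}
Throughout, allocations are indivisible, multipliers are announced before bidding, and ROI constraints hold ex post. The benchmark is the expectation of the optimal welfare under full information.
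\begin{itemize}
\item Under uniform bidding, bidder-dependent multipliers and auction-dependent multipliers each guarantee only $O(1/m)$, even if all values are independent. The same holds for arbitrary multipliers if values may be correlated across auctions (Theorem~\ref{thm:linear}).
\item Our main result is that, if values are independent across auctions, one random multiplier per bidder and auction guarantees $\Omega(1/\log m)$ (Theorem~\ref{thm:main}). Values within an auction may be arbitrarily correlated, and $O(m^2\log(nm))$ samples can replace the prior. The bound holds whenever bidders bid uniformly, bid at least their values, and satisfy their ROI constraints. For a single bidder it also holds for non-uniform best responses.
\item This order is optimal, already for one bidder with i.i.d.\ values (Theorem~\ref{thm:log}).
\item The logarithmic loss can be avoided by tying auctions together. If all values are independent and the prior is known, sequential menus with an entry fee and, for some bidders, a limit of one impression guarantee $1/5$ (Theorem~\ref{thm:menus}).
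\end{itemize}
The main result rests on collecting the surplus in the auctions where it is \emph{spent}. The seller deliberately overprices some auctions, which we call decoys, so that they look to the bidder like harmful impressions. The bidder overpays in both cases, but on a decoy the overpayment goes to the seller. We show that one random choice of decoys protects each order of magnitude of surplus with probability $\Omega(1/\log m)$, no matter how many orders of magnitude the prior spans.

\subsection{Related Work}

The closest work is \citet{deng2023user}. We take from it the model, the idea of cost multipliers, the auction format that screens by inflated costs and ranks by true costs, and the use of payments minus costs as a lower bound on welfare. We are not aware of earlier work on the Bayesian question above. User costs for utility maximizers go back to \citet{abrams2007ad}, and \citet{parker2026audited} study audits when such externalities are private.

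Without user costs, VCG guarantees half of the optimal welfare with autobidders and needs no information about values \citep{aggarwal2019autobidding}. Boosts and reserves based on value signals improve on this \citep{deng2021towards,balseiro2021robust}. \citet{balseiro2021landscape} study Bayesian revenue maximization with value maximizers, and \citet{kroll2026prophet} study prophet inequalities for liquid welfare under budget and return-on-spend constraints. See \citet{aggarwal2024survey} for a survey.

Our bounds resemble those for selling $m$ independent items to an additive utility maximizer. There, separate prices earn a $\Theta(1/\log m)$ fraction of the optimal revenue \citep{hart2017approximate,li2013revenue}, and allowing the grand bundle as an alternative gives a constant \citep{babaioff2020simple}. We borrow the split into a core and a tail from that literature. Its tail bounds do not apply here, because our benchmark is the full surplus, which can exceed the optimal profit from utility maximizers by any factor. The menus in Section~\ref{sec:menus} combine known tools: sequential two-part tariffs \citep{chawla2016mechanism}, balanced item prices \citep{feldman2015combinatorial}, and the threshold rule of \citet{samuelcahn1984comparison}, which \citet{kleinberg2018delegated} applied to agents with misaligned preferences.

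\section{Preliminaries}

\paragraph{Bayesian ad auctions with user costs.}
There are $n$ bidders and $m \ge 2$ auctions, each selling one indivisible slot. Bidder $i$ has a value $v_{i,j} \ge 0$ and a public user cost $c_{i,j} > 0$ in auction $j$. We call $s_{i,j} = v_{i,j} - c_{i,j}$ the \emph{surplus} and $L_{i,j} = -s_{i,j}$ the \emph{loss}. The welfare of an allocation $x \in \{0,1\}^{n\times m}$ is $\sum_{i,j} x_{i,j}s_{i,j}$. The value matrix $v$ is drawn from a prior with finite means. Let
\[
X_j = \max\{0, \max_i s_{i,j}\}, \qquad \opt(v) = \sum_j X_j, \qquad \OPT = \E[\opt(v)].
\]
When $X_j>0$, the \emph{rightful winner} $\rw(j)$ is the first bidder whose surplus is $X_j$. The prior has \emph{independent auctions} if the $m$ vectors $(v_{i,j})_i$ are independent. It has \emph{independent values} if all $nm$ entries are independent. We write $y^+=\max\{y,0\}$, and $\log$ has base $2$.

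\paragraph{Cost multipliers.}
Without seeing $v$, the seller chooses and announces multipliers $\alpha_{i,j} \in [0,\infty]$, possibly at random. We work with the \emph{markups} $\mu_{i,j} = \alpha_{i,j}c_{i,j}$. Bidder $i$ is \emph{eligible} in auction $j$ if its bid satisfies $b_{i,j} \ge c_{i,j} + \mu_{i,j}$. The eligible bidder with the largest score $b_{i,j} - c_{i,j}$ wins, with ties broken in a fixed order. The winner $i$ pays its critical bid,
\[
p_{i,j} = c_{i,j} + \max\big(\{\mu_{i,j}\} \cup \{b_{i',j} - c_{i',j} : i' \ne i \text{ is eligible}\}\big).
\]
This auction is truthful for utility maximizers. Multipliers are \emph{bidder-dependent} if $\alpha_{i,j} = \alpha_i$ and \emph{auction-dependent} if $\alpha_{i,j} = \alpha_j$.\footnote{With auction-dependent multipliers, \citet{deng2023user} rank by $b_{i,j} - c_{i,j} - \mu_{i,j}$. Our negative results cover both rankings, since at most one bidder is eligible in the equilibria we use.}

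\paragraph{Bidder behavior.}
Each bidder maximizes $\sum_j x_{i,j}v_{i,j}$ subject to the ROI constraint $\sum_j x_{i,j}v_{i,j} \ge \sum_j p_{i,j}$, imposed for the realized values and multipliers. As in \citet{deng2023user}, bidding is \emph{uniform}: $b_{i,j} = \theta_i v_{i,j}$ for some $\theta_i \ge 1$. In an \emph{equilibrium}, every $\theta_i$ is a best response. With indivisible slots a non-uniform bid can be strictly better. So for $n=1$ we also consider \emph{unrestricted best responses}, in which the bidder wins a most valuable set among those that satisfy its ROI constraint.

An outcome is \emph{admissible} if it results from uniform bids that satisfy all ROI constraints or, when $n=1$, from an unrestricted best response. Truthful bids and all equilibria give admissible outcomes. Our main theorem bounds the worst admissible outcome in each realization. Our negative results use actual equilibria, and credit the seller with $\opt(v)$ if none exists. They are proved for all fixed multipliers, so by averaging they hold for random ones.

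\paragraph{Profit.}
The \emph{profit} $\pi_j$ of auction $j$ is the winner's payment minus its user cost, or $0$ if there is no winner. The next lemma collects observations used by \citet{deng2023user}.

\begin{lemma}\label{lem:basic}
Consider an admissible outcome with welfare $W$, and let $W_i = \sum_j x_{i,j}s_{i,j}$.
\begin{enumerate}
\item[(a)] We have $0 \le W_i \le W$ for all $i$, $\pi_j\ge 0$ for all $j$, and $\sum_j \pi_j \le W$.
\item[(b)] If $s_{i,j} \ge \mu_{i,j}$, then $i$ is eligible in $j$. If $i$ is eligible in $j$, then $\pi_j \ge \mu_{i,j}$. If $i$ is eligible in $j$ and loses, then $\pi_j \ge s_{i,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Profits are nonnegative because markups are. By the ROI constraint, $W_i$ is at least the total profit of the auctions that $i$ wins, which gives (a). A uniform bid is at least the value, and an unrestricted best response includes every auction priced at most at its value. This gives the first claim in (b). If $i$ wins, then $\pi_j\ge\mu_{i,j}$. If $i$ is eligible and loses, then $\pi_j \ge b_{i,j} - c_{i,j} \ge \max\{\mu_{i,j}, s_{i,j}\}$.
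\end{proof}

\section{Challenges Posed by Private Values}\label{sec:challenges}

Consider a single bidder and drop the index $i$. Call $e_j = \mu_j + L_j$, the price minus the value, the \emph{deficit} of auction $j$. The bidder can afford a set $S$ if its \emph{slack} $-\sum_{j \in S} e_j$ is nonnegative, and
\begin{equation}\label{eq:identity}
\text{welfare} = \text{slack} + \sum_{j \in S}\mu_j .
\end{equation}
A uniform bidder wins an auction with $v_j>0$ exactly when $\theta - 1$ is at least the \emph{threshold} $e_j/v_j$. A value maximizer spends its slack whenever it can, so the seller must either collect the slack through markups or leave the bidder nothing to spend it on.

In this section we call a positive surplus a \emph{prize}. In the instances with independent values, each prize has probability proportional to a parameter $q$, which tends to $0$ after all other parameters are fixed. Realizations with no prize have $\opt(v)=0$. Those with two or more prizes contribute $O(q^2)$ to $\OPT$, and hence at most $O(q^2)$ to the welfare under any multipliers. So only realizations with exactly one prize matter.

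\subsection{Bidder-Dependent and Auction-Dependent Multipliers}

\begin{theorem}\label{thm:linear}
Fix $m \ge 2$ and $\xi > 0$. In each of the following settings, there is an instance with $m$ auctions in which, for every permitted choice of multipliers, the worst uniform-bidding equilibrium has expected welfare at most $(\frac{1}{m-1} + \xi)\OPT$:
\begin{enumerate}
\item[(a)] bidder-dependent multipliers, one bidder, and independent values;
\item[(b)] auction-dependent multipliers, sufficiently many bidders, and independent values;
\item[(c)] arbitrary multipliers, one bidder, and values correlated across auctions.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $0<\eta \le 1/(10m)$.

For (a), auction $m$ has value $1$ and cost $2 - 3\eta$. Auction $j < m$ has cost $\eta^{-j}$, and its value is $\eta^{-j} + 1$ with probability $q$ and $0$ otherwise. Thus $\OPT = (m-1)q$. Let $\alpha$ be the multiplier and suppose $j$ holds the only prize. If $\alpha\eta^{-j} > 1$, the bidder can afford nothing. If $\alpha\eta^{-j} \le \eta$, then auction $m$ has markup at most $2\eta^2 \le \eta$, so the bidder wins both $j$ and $m$, and the welfare is $3\eta$. At most one $j$ is in neither case. The expected welfare is therefore at most $q(1 + 3\eta m) + O(q^2)$, which proves (a) for small $\eta$ and $q$.

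For (b) and (c), let all costs be $1$. Fix distinct $\lambda_1, \dots, \lambda_m \in [1 - 3\eta, 1 - 2\eta]$ and a large integer $R$, and let $y_r = \eta^r$ for $r \in [R]$. A bidder of \emph{type} $(r,j)$ has value $1 + y_r$ in auction $j$ and value $1 - \lambda_l y_r$ in every auction $l \ne j$. Fix markups $\mu_1, \dots, \mu_m$. Let $\varphi(r,j) \le 1$ be the welfare of this type's uniform best response, without competition, divided by $y_r$.

Call $r$ \emph{exceptional} if some markup lies in $(\eta y_r, y_r]$, or if two auctions with finite markups have the same ratio $(1+\mu_l)/(1 - \lambda_l y_r)$. For a given pair of auctions, the latter condition is a linear equation in $y_r$, and it is not an identity because the $\lambda_l$ are distinct. So at most $m + m^2$ indices are exceptional.

Suppose $r$ is not exceptional. Every auction is then \emph{cheap} ($\mu_l \le \eta y_r$) or \emph{expensive} ($\mu_l > y_r$). If $j$ is expensive, then $\varphi(r,j) = 0$. Suppose $j$ and at least one other auction are cheap. Among auctions $l\ne j$, cheap ones have threshold at most $y_r/0.9$, expensive ones have threshold at least $1.7y_r$, and finite thresholds are distinct. So as $\theta$ grows, the first auction added to $j$ is a single cheap one. Its deficit is at most $(1-\eta)y_r$, and $j$ provides at least that much slack. Hence the best response includes it, and $\varphi(r,j) \le 3\eta$. It follows that $\sum_j \varphi(r,j) \le \max\{1, 3\eta m\} = 1$. Averaging over all types gives
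\begin{equation}\label{eq:average}
\frac{1}{Rm}\sum_{r,j}\varphi(r,j) \le \frac1m + \frac{m + m^2}{R}.
\end{equation}

For (c), draw type $(r,j)$ with probability proportional to $1/y_r$. The welfare ratio is then the left side of \eqref{eq:average}.

For (b), take $R$ bidders. Independently in each auction $j$, bidder $r$ has value $1 + y_r$ with probability $q/y_r$ and value $1 - \lambda_j y_r$ otherwise. All bidders face the same markups. Suppose the only prize is that of bidder $r$ in auction $j$. The other bidders cannot afford any auction, so $\theta = 1$ is a best response for each of them, and it leaves them ineligible everywhere. Together with the best response of bidder $r$, this is an equilibrium with welfare $y_r\varphi(r,j)$. As $q \to 0$, the welfare ratio is therefore at most the left side of \eqref{eq:average} plus $o(1)$.
\end{proof}

\subsection{A Logarithmic Barrier for All Multipliers}

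Theorem~\ref{thm:linear} leaves the case of independent auctions with a separate multiplier for every bidder and auction. The next instance spreads prizes and losses over many orders of magnitude. Larger losses are slightly more frequent, so slack of nearly any size can be wasted, while each markup is useful for only a few sizes.

\begin{theorem}\label{thm:log}
For all sufficiently large $m$, there is an instance with one bidder, unit costs and i.i.d.\ values in which every choice of multipliers has expected welfare $O(\OPT/\log m)$. This holds for both uniform and unrestricted best responses.
\end{theorem}
\begin{proof}
Let $Q = \lfloor \frac14\log m\rfloor$, $D = \lceil \log^2 m\rceil$ and $A = QD$. For $a \in [A]$ let
\[
y_a = 2^{a - A - 1}, \qquad f_a = \frac{2^{\lceil a/D\rceil - Q}}{4D}.
\]
Then $y_a \le 1/2$, $\sum_a f_a \le 1/2$, and $\sum_{a' \le a} f_{a'} \le 2Df_a$. Each value is drawn as follows. For each $k \in [A]$, it equals $1 + y_k$ with probability $q/y_k$. For each $a \in [A]$, with probability $f_a$ the loss is uniform on $(y_a/2, y_a]$; we call this a loss of \emph{class} $a$. Otherwise the value is $0$. Thus $\OPT = qmA$. For small $q$, conditioned on no prize, class $a$ has probability between $f_a$ and $2f_a$.

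Fix the markups. Let $\varphi(j,k) \le 1$ be the expected welfare divided by $y_k$, given that the only prize is in auction $j$ and has size $y_k$. The expected welfare is at most $q\sum_{j,k}\varphi(j,k) + O(q^2)$. So it suffices to prove $\sum_{j,k}\varphi(j,k) = O(mD)$.

\emph{Discarding some sizes.} Let $N_k$ be the number of auctions with $\mu_j \le y_k$. Only these can have $\varphi(j,k) > 0$. The indices $k$ with $N_k < m/Q$ therefore contribute at most $Am/Q = mD$. Split the other indices into \emph{epochs}, the maximal intervals on which both $f_k$ and $\lfloor\log N_k\rfloor$ are constant. Both sequences are monotone, so there are $O(\log m)$ epochs. The first $\lceil\log m\rceil$ indices of all epochs together contribute $O(m\log^2 m) = O(mD)$. Call the remaining indices \emph{regular}.

Fix a regular $k$, and let $f = f_k$ and $N = 2^{\lfloor\log N_k\rfloor}$. For large $m$ we have $Nf \ge \sqrt m$. Let $\Delta = \lfloor\log(Nf/8)\rfloor$ and $a = a(k) = k - \Delta$. Since $2 \le \Delta \le \log m$, both $a$ and $a+2$ lie in the epoch of $k$. Since $\Delta$ is constant on each epoch, the map $k \mapsto a(k)$ is injective.

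\emph{The best response.} Suppose the only prize is $y_k$, in an auction $j$ with $\mu_j \le y_k$. Call $l \ne j$ a \emph{filler} if $\mu_l \le y_a$ and its loss has class $a$. The number of fillers is binomial with mean at least $(N-1)f$. By Chebyshev's inequality it is at least $Nf/2$, except with probability $O(m^{-1/2})$. A filler has value at least $1/2$ and deficit in $(y_a/2, 2y_a]$, so the bidder can afford at most $2^{\Delta+1} \le Nf/4$ fillers. Outside the exceptional event, at least two fillers are thus not won. We claim that then the slack, and the deficit of every auction won, are at most $4y_a$.

For a uniform best response, a filler that is not won shows that $\theta - 1 < 4y_a$. Each auction $l \ne j$ that is won has $v_l < 1$, so its deficit is less than $4y_a$. Among auctions that are not won, the one of smallest threshold is almost surely unique, and its deficit is also at most $4y_a$. The bidder could add it alone by raising $\theta$, so the slack is less than $4y_a$. For an unrestricted best response, slack above $4y_a$ would pay for another filler. An auction with deficit above $4y_a$ has value below $1$, and exchanging it for two fillers would be an affordable improvement. This proves the claim.

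\emph{Summation.} An auction $l \ne j$ has deficit at most $4y_a = y_{a+2}$ only if $\mu_l \le 4y_a$ and its loss has class at most $a+2$. The latter has probability at most $4Df$. Now use \eqref{eq:identity} and $y_k/y_a = 2^\Delta \ge Nf/16$ to get
\[
\varphi(j,k) \le O(m^{-1/2}) + \frac{\mu_j}{y_k} + \frac{64D}{N}\sum_{l:\, \mu_l \le 4y_{a(k)}}\frac{\mu_l}{y_{a(k)}}.
\]
Sum over regular $k$ and over the fewer than $2N$ auctions $j$ with $\mu_j \le y_k$. The first term gives $O(A\sqrt m) = O(m)$. The second gives at most $2m$, being a geometric series for each $j$. Since $a(\cdot)$ is injective, the third gives at most
\[
128D\sum_l\ \sum_{a:\, \mu_l \le 4y_a}\frac{\mu_l}{y_a} \le 128D\cdot 8m .
\]
The total is $O(mD)$, as required.
\end{proof}

\section{Our Mechanisms}

We first match Theorem~\ref{thm:log} with cost multipliers. We then obtain a constant with a mechanism that ties the auctions together.

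\subsection{Cost Multipliers with Decoys}

Suppose a bidder unexpectedly receives a surplus of order $2^k$. Its ROI constraint rules out any impression whose loss is much larger than $2^k$. Among the other harmful impressions, it reaches first those whose loss is smallest relative to their cost.

Now take an auction that sometimes has a loss of about $d$, and give it a markup of order $d$. Whenever its loss turns out to be much smaller than $d$, the bidder reaches it no later than it would have reached the harmful version. We want enough such decoys to absorb the surplus before much harm is done. The difficulty is that $k$ is unknown and each auction has only one markup for this bidder. The next lemma shares the auctions among all scales $k$, with a total load of $O(\log m)$ on each auction.

\paragraph{What the seller needs to know.}
Let $\delta = 1/m$ and $\Lambda = 17\log(m+1)$. The mechanism takes two inputs:
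\begin{enumerate}
\item[(I1)] for each $i$ and $j$, a finitely supported estimate of the distribution of $L_{i,j}$, whose distribution function is everywhere within $\delta$ of the true one;
\item[(I2)] a number $H \ge 0$ with $\Pr[\opt(v) > H] \le 1/10$ and $\Pr[\opt(v) \ge H] \ge 1/20$.
\end{enumerate}

\begin{lemma}\label{lem:cutoffs}
Fix a bidder and drop its index. From the costs and the estimates (I1), one can construct \emph{cutoffs} $d_j(k) \in (0, 2^k]$ and \emph{loads} $w_j(k) \in [0,1]$ for $j \in [m]$ and $k \in \Z$, with finitely many nonzero loads, such that the following hold.
\begin{enumerate}
\item[(a)] For every $j$, $\sum_k w_j(k) \le \Lambda$.
\item[(b)] For every $k$, $\sum_j (1 - w_j(k))\,\E\big[L_j\one\{0 < L_j \le d_j(k)\}\big] \le 430\cdot 2^k$.
\item[(c)] For every $k$, either $d_j(k) = 2^k$ for all $j$, or there are $t > 0$ and $B \subseteq [m]$ such that
\begin{itemize}
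\item $d_l(k) \ge tc_l$ for every $l$ with $d_l(k) < 2^k$;
\item $d_j(k) \le 2tc_j$ for every $j \in B$;
\item $\sum_{j \in B} w_j(k)\,d_j(k)\Pr[L_j \le d_j(k)/256] \ge 28\cdot 2^k$.
\end{itemize}
\end{enumerate}
\end{lemma}
\begin{proof}
For $a \in \Z$, let $G_j(a)$ be $\delta$ plus the estimated probability that $L_j \le 2^a$, and let $g_j(a) = G_j(a) - G_j(a-1)$. For each pair $(j,a)$ define
\[
h(j,a) = \frac{g_j(a)}{G_j(a)}, \qquad J(j,a) = \frac{G_j(a)}{G_j(a-8)}, \qquad z(j,a) = \frac{2^a g_j(a)}{J(j,a)} = 2^a h(j,a)\,G_j(a-8).
\]
We call $z(j,a) \le 2^a$ the \emph{capacity} of the pair and $2^{a-1}/c_j$ its \emph{key}. All but finitely many pairs have $h = z = 0$ and $J = 1$. The function $G_j$ is nondecreasing with values in $[\delta, 1+\delta]$, and $h(j,a) \le \ln(G_j(a)/G_j(a-1))$. Telescoping gives
\begin{equation}\label{eq:telescope}
\sum_a h(j,a) \le \log(m+1), \qquad \sum_a \log J(j,a) \le 8\log(m+1).
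\end{equation}

\emph{Cutoffs.} We partition the pairs into \emph{batches} $\Phi_k$, in increasing order of $k$. The batches up to $k$ will contain exactly the pairs $(j,a)$ with $a \le a_j(k)$, for some integers $a_j(k)\le k$. Choose $k_0$ so that $g_j(a) = 0$ for all $j$ and all $a \le k_0$. For $k \le k_0$, let $\Phi_k = \{(j,k) : j \in [m]\}$ and $a_j(k) = k$. For $k > k_0$, sort the pool
\[
\{(j,a) : a_j(k-1) < a \le k\}
\]
by increasing key. Let $\Phi_k$ be the shortest prefix of total capacity at least $60\cdot 2^k$, or the whole pool if there is no such prefix. Keys increase with $a$, so the batch takes an initial segment of the pairs of each $j$, and this defines $a_j(k)$. Set $d_j(k) = 2^{a_j(k)}$.

Every batch $\Phi_k$ has capacity at most $61\cdot 2^k$. The total capacity of all pairs is finite, so for large $k$ the whole pool is taken. Hence each pair $(j,a)$ lies in exactly one batch, whose index we call $\kappa(j,a)$.

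\emph{Loads.} Call $k$ \emph{dangerous} for $j$ if some $a$ satisfies
\[
\kappa(j,a) \le k \qquad\text{and}\qquad J(j,a) > 2^{1 + (k - \kappa(j,a))/2}.
\]
Let $w_j(k) = 1$ if $k$ is dangerous for $j$. Otherwise let $w_j(k) = \min\{1, \sum_{a : (j,a) \in \Phi_k} h(j,a)\}$.

\emph{Proof of (a).} A pair $(j,a)$ makes $k$ dangerous only if $0 \le k - \kappa(j,a) < 2\log J(j,a) - 2$. At most $2\log J(j,a)$ integers $k$ satisfy this. By \eqref{eq:telescope}, the dangerous scales contribute at most $16\log(m+1)$ to the total load, and the others at most $\log(m+1)$.

\emph{Proof of (b).} The true probability that $L_j \in (2^{a-1}, 2^a]$ is at most $g_j(a) + 2\delta$. Hence
\[
\E\big[L_j\one\{0 < L_j \le d_j(k)\}\big] \le 4\delta\, 2^k + \sum_{a \le a_j(k)} z(j,a)J(j,a).
\]
If $w_j(k) < 1$, then $k$ is not dangerous for $j$, so each pair of $j$ in $\Phi_{k-r}$, for $r\ge0$, has $J \le 2^{1+r/2}$. Summing over these $j$ and grouping the pairs by batch, we get at most
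\[
4\cdot 2^k + \sum_{r \ge 0} 61\cdot 2^{k-r}\cdot 2^{1 + r/2} = \Big(4 + \frac{122}{1 - 2^{-1/2}}\Big)2^k \le 430\cdot 2^k .
\]

\emph{Proof of (c).} If $k\le k_0$ or $\Phi_k$ is the whole pool, all cutoffs equal $2^k$. Otherwise $\Phi_k$ has capacity at least $60\cdot 2^k$. Let $t$ be its largest key, and let $B$ be the set of auctions that have a pair in it. If $d_l(k) < 2^k$, then $(l, a_l(k)+1)$ was left in the pool, so its key $d_l(k)/c_l$ is at least $t$. If $j \in B$, then $(j, a_j(k))$ is in the batch, so its key $d_j(k)/(2c_j)$ is at most $t$.

Finally, fix $j \in B$. The sum of $2^a h(j,a)$ over its pairs in $\Phi_k$ is at most $2d_j(k)$, since $h\le1$. It is also at most $d_j(k)$ times the sum of $h(j,a)$ over these pairs. So it is at most $2d_j(k)w_j(k)$. Each of these pairs has $G_j(a-8) \le \Pr[L_j \le d_j(k)/256] + 2\delta$. Adding up the capacities gives
\[
60\cdot 2^k \le 2\sum_{j \in B} w_j(k)\,d_j(k)\Pr[L_j \le d_j(k)/256] + 4\delta m\,2^k,
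\]
which is the last claim because $\delta m=1$.
\end{proof}

\paragraph{The mechanism.}
Apply Lemma~\ref{lem:cutoffs} to each bidder $i$ to obtain $d_{i,j}(k)$ and $w_{i,j}(k)$. Let $\eps = 10^{-5}$. The seller sets all markups by one of the following two rules, each chosen with probability $1/2$.
\begin{itemize}
\item \emph{Reserve rule.} Let $K_{i,j}$ be the set of $k$ such that $w_{i,j}(k) > 1/10$ or the interval $(2^{k-2}, 2^{k-1}]$ meets $(H/(40m), H]$. Draw $k$ uniformly from $K_{i,j}$ and set $\mu_{i,j} = 2^{k-2}$. If $K_{i,j}$ is empty, set $\mu_{i,j} = \infty$.
\item \emph{Decoy rule.} For each bidder $i$, toss the following coins, all independently. Each scale $k$ is \emph{guarded} with probability $\eps/\Lambda$. Each scale $k$ \emph{claims} each auction $j$ with probability $w_{i,j}(k)$. Each auction is \emph{open} with probability $\eps$. If some guarded scale claims $j$, set
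\[
\mu_{i,j} = \max\{d_{i,j}(k)/256 : k \text{ is guarded and claims } j\}.
\]
Otherwise set $\mu_{i,j} = 0$ if $j$ is open, and $\mu_{i,j} = \infty$ if it is not.
\end{itemize}
Only finitely many of the coins affect the markups. We have not tried to optimize any constant.

\paragraph{Analysis of the mechanism.}

\begin{theorem}\label{thm:main}
For any number of bidders and any prior with independent auctions, the above multipliers satisfy
\[
\E[\text{welfare of the worst admissible outcome}] = \Omega(\OPT/\log m),
\]
where the implied constant is absolute. The same holds, in expectation over the samples, if the seller knows only the costs and $O(m^2\log(nm))$ independent samples of the value matrix.
\end{theorem}

The heart of the proof is that the decoy rule preserves a large surplus, whatever its size, unless its scale places a heavy load on the auction where it occurs.

\begin{lemma}\label{lem:tail}
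Fix a bidder $i$, an auction $j^*$ and a scale $k$ with $w_{i,j^*}(k) \le 1/10$. Fix values in auction $j^*$ such that $s = s_{i,j^*}$ satisfies $s > H$ and $2^{k-2} < s \le 2^{k-1}$. Under the decoy rule, with probability at least $\eps^2/(2\Lambda)$ over the coins and the other auctions, both of the following hold: $\sum_{j \ne j^*} X_j \le H$, and every admissible outcome has welfare at least $s/514$.
\end{lemma}
\begin{proof}
Drop the index $i$, and write $d_j$ and $w_j$ for $d_j(k)$ and $w_j(k)$. Condition on $k$ being guarded and $j^*$ being open, which has probability $\eps^2/\Lambda$. We show that four events then hold together with probability at least $1/2$.

\begin{enumerate}
\item[(E1)] \emph{$\mu_{j^*} = 0$.} By Lemma~\ref{lem:cutoffs}(a), any given auction is claimed by a guarded scale other than $k$ with probability at most $\eps$. So (E1) fails with probability at most $1/10 + \eps$.

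\item[(E2)] \emph{$\sum_{j \ne j^*} X_j \le H$.} By independence of the auctions and (I2), this fails with probability at most $1/10$.

\item[(E3)] \emph{The exposed auctions have total loss at most $2^{k-4}$.} Here $j \ne j^*$ is \emph{exposed} if $k$ does not claim it, $\mu_j < \infty$, and $0 < L_j \le d_j$. The first two conditions are independent of the values and hold with probability at most $2\eps(1 - w_j)$. By Lemma~\ref{lem:cutoffs}(b) and Markov's inequality, (E3) fails with probability at most $16\cdot 2\eps\cdot 430 < 0.14$.

\item[(E4)] \emph{If some cutoff is below $2^k$, then the cutoffs of the decoys sum to at least $5\cdot 2^k$.} Here we take $t$ and $B$ from Lemma~\ref{lem:cutoffs}(c), and $j \in B\setminus\{j^*\}$ is a \emph{decoy} if $k$ claims it, $L_j \le d_j/256$, and no other guarded scale claims it.

Let $Y$ be the sum of $d_j$ over those $j\in B\setminus\{j^*\}$ that meet the first two conditions. It is a sum of independent variables in $[0, 2^k]$, and its mean is $M2^k$ for some $M \ge 27$. Its variance is thus at most $M4^k$, and Chebyshev's inequality gives $\Pr[Y < 10\cdot 2^k] \le M/(M-10)^2 < 1/10$. For each $j$, the third condition fails with probability at most $\eps$, independently of the terms of $Y$. By Markov's inequality it removes more than half of $Y$ with probability at most $2\eps$. So (E4) fails with probability at most $1/10 + 2\eps$.
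\end{enumerate}
The failure probabilities sum to less than $1/2$. Assume (E1)--(E4) and fix an admissible outcome with welfare $W$.

By (E1), the bidder is eligible in $j^*$. If it loses, then $W \ge s$ by Lemma~\ref{lem:basic}. So suppose it wins. By (E2), its positive surpluses sum to at most $s + H \le 2^k$. Since $W_i \ge 0$, the positive losses in the auctions it wins also sum to at most $2^k$. Call an auction $l$ \emph{far} if the bidder wins it and $L_l > d_l$. We claim that
\begin{equation}\label{eq:dichotomy}
W \ge 2^{k-8}, \qquad\text{or the far auctions have total loss at most } 2^{k-4}.
\end{equation}
We may assume that a far auction exists. Every far $l$ has $d_l < L_l \le 2^k$, so Lemma~\ref{lem:cutoffs}(c) gives $L_l > tc_l$. In particular $t < 1$, since $L_l\le c_l$. Every decoy $j$ has
\[
\mu_j = d_j/256 \le tc_j/128 \qquad\text{and}\qquad v_j \ge c_j - \mu_j.
\]

Suppose first that bids are uniform. Eligibility in a far auction $l$ gives $1/\theta \le v_l/c_l < 1 - t$. Then every decoy $j$ satisfies
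\[
\frac{c_j + \mu_j}{\theta} \le (1-t)c_j + \mu_j \le c_j - \mu_j \le v_j .
\]
So the bidder is eligible in all decoys. Whoever wins them, Lemma~\ref{lem:basic} shows that $W$ is at least the sum of the markups $\mu_j$ over the decoys. By (E4), this is at least $2^{k-8}$.

Suppose instead that $n = 1$ and the outcome is an unrestricted best response. If the cutoffs of the decoys that are won sum to at least $2^k$, then again $W \ge 2^{k-8}$. Otherwise, by (E4), there is a set $S$ of decoys that are not won with $4\cdot 2^k \le \sum_{j \in S} d_j \le 5\cdot 2^k$. Each decoy has $v_j \ge c_j/2 \ge d_j/(4t)$ and deficit at most $d_j/128$. So $S$ has total value at least $2^k/t$ and total deficit below $2^{k-4}$. Each far auction has $v_l < c_l < L_l/t$, so the far auctions have total value below $2^k/t$. If their total loss exceeded $2^{k-4}$, replacing them by $S$ would be an affordable strict improvement. This proves \eqref{eq:dichotomy}.

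If $W \ge 2^{k-8}$, then $W \ge s/128$ and we are done. Otherwise, consider an auction $j$ with positive loss that the bidder wins. It is far, or it is exposed, or it is claimed by $k$ and has $L_j \le d_j$. In the last case $L_j \le 256\mu_j \le 256\pi_j$, so these losses sum to at most $256W$. By \eqref{eq:dichotomy} and (E3),
\[
W \ge W_i \ge s - 2^{k-4} - 2^{k-4} - 256W \ge \frac s2 - 256W,
\]
and hence $W \ge s/514$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $X_j > 0$, let $k(j)$ be the integer with $2^{k(j)-2} < X_j \le 2^{k(j)-1}$. Call auction $j$ \emph{small} if $X_j \le H/(40m)$. Call it \emph{priced} if it is not small and $k(j) \in K_{\rw(j),j}$. Call it \emph{rare} otherwise. The label depends only on the values in auction $j$.

By (I2), $\OPT \ge H/20$. So small auctions contribute at most $H/40 \le \OPT/2$ to $\OPT$.

By Lemma~\ref{lem:cutoffs}(a), $|K_{i,j}| \le 10\Lambda + \log(40m) + 2 \le 11\Lambda$. If $j$ is priced, the reserve rule therefore sets $\mu_{\rw(j),j} = 2^{k(j)-2}$ with probability at least $1/(11\Lambda)$. In that case $\pi_j \ge X_j/2$ in every admissible outcome, by Lemma~\ref{lem:basic}. So the reserve rule has expected welfare at least
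\[
\frac{1}{22\Lambda}\sum_j \E\big[X_j\one\{j \text{ is priced}\}\big].
\]

If $j$ is rare, then $X_j > H$ and $w_{\rw(j),j}(k(j)) \le 1/10$, so Lemma~\ref{lem:tail} applies. The events $\{X_j > H,\ \sum_{l \ne j}X_l \le H\}$ are disjoint for different $j$. We may therefore add the bounds, and the decoy rule has expected welfare at least
\[
\frac{\eps^2}{1028\Lambda}\sum_j \E\big[X_j\one\{j \text{ is rare}\}\big].
\]
Priced and rare auctions together contribute at least $\OPT/2$. Averaging the two rules gives $\Omega(\OPT/\Lambda)$.

It remains to obtain the inputs from samples. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990tight} states that the empirical distribution function of $N$ independent samples differs from the true one by more than $\gamma$, in the supremum norm, with probability at most $2e^{-2N\gamma^2}$. Apply it to the $nm$ losses and to $\opt(v)$, with $\gamma = \min\{1/m, 1/40\}$ and a suitable $N = O(m^2\log(nm))$. With probability at least $1/2$, all $nm+1$ estimates are accurate, which gives (I1). Choose $H$ so that the empirical probability of $\opt(v) > H$ is at most $3/40$ and that of $\opt(v) \ge H$ is at least $3/40$. This gives (I2). If the estimates are inaccurate, the mechanism is still well defined and its welfare is nonnegative. So sampling loses at most a factor of $2$.
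\end{proof}

The samples need not contain any of the large surpluses that make up most of $\OPT$. The decoy rule only uses the pattern of small and large losses, up to additive error $1/m$ in probability. This is why the number of samples does not depend on the range of the values.

\subsection{Menus with Entry Fees}\label{sec:menus}

With cost multipliers, a bidder that finds a large surplus in one auction is always free to spend it in another. A menu can forbid this, and doing so removes the logarithmic loss.

\paragraph{The mechanism.}
Assume independent values and a known prior. Give auction $j$ the \emph{toll} $\tau_j = \E[X_j]/5$, and let $u_{i,j} = s_{i,j} - \tau_j$. Visit the bidders in a fixed order. When bidder $i$ arrives, let $R_i$ be the set of unsold auctions, and let
\[
T_i = \frac14\sum_{j \in R_i}\E[u_{i,j}^+].
\]
Skip the bidder if $T_i = 0$. Otherwise it may take nothing and pay nothing, or choose from one of the following menus.
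\begin{itemize}
\item If $\sum_{j \in R_i}\E[(u_{i,j} - T_i)^+] \ge T_i$, it may take any \emph{one} auction $j \in R_i$ at price $T_i + c_{i,j} + \tau_j$.
\item Otherwise it may take any nonempty $S \subseteq R_i$ at price $t_i + \sum_{j \in S}(c_{i,j} + \tau_j)$, where the entry fee $t_i > 0$ satisfies $t_i\Pr[\sum_{j \in R_i}u_{i,j}^+ \ge t_i] \ge T_i$.
\end{itemize}
Here expectations and probabilities are over the values of bidder $i$, with $R_i$ fixed. Lemma~\ref{lem:fee} below shows that $t_i$ exists. A bidder cannot influence its own menu, so choosing a most valuable option that satisfies its ROI constraint is a dominant strategy.

\paragraph{Analysis of the mechanism.}

\begin{theorem}\label{thm:menus}
Suppose values are independent and each bidder chooses a most valuable option that satisfies its ROI constraint, breaking ties by any rule that depends only on its own values and menu. Then the expected welfare is at least $\OPT/5$.
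\end{theorem}

\begin{lemma}\label{lem:fee}
Let $U_1, \dots, U_r \ge 0$ be independent, with $\sum_j \E[U_j] = 4T > 0$ and $\sum_j \E[(U_j - T)^+] < T$. Then some $t > 0$ satisfies $t\Pr[\sum_j U_j \ge t] \ge T$.
\end{lemma}
\begin{proof}
Let $Z = \sum_j \min\{U_j/T, 1\}$. Its mean $M$ exceeds $3$, and its variance is at most $M$. If no such $t$ exists, then $\Pr[Z \ge y] < 1/y$ for all $y > 0$. Therefore
\[
M - 1 - \ln M = \int_1^M\Big(1 - \frac1y\Big)\,dy \le \E[(M - Z)^+] = \frac12\E|Z - M| \le \frac{\sqrt M}{2}.
\]
But $M - 1 - \ln M - \sqrt M/2$ is positive at $M = 3$ and increasing for $M \ge 3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menus}]
Let $V_i = \sum_j x_{i,j}u_{i,j}$, so that the welfare is $\sum_i V_i$ plus the tolls of the sold auctions. The set $R_i$ is independent of the values of bidder $i$. We first show that $\E[V_i \mid R_i] \ge T_i$. Fix $R_i$ with $T_i>0$.

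Under the second menu, if $\sum_{j \in R_i}u_{i,j}^+ \ge t_i$, the bidder can afford a set of positive value, so it takes a nonempty set. Its ROI constraint then gives $V_i \ge t_i$. Since $V_i \ge 0$ always, the claim follows from the choice of $t_i$.

Under the first menu, auction $j$ is affordable exactly when $u_{i,j} \ge T_i$. Let $\rho$ be the probability that no auction in $R_i$ is affordable. If some auction is affordable, the bidder takes one, and $V_i \ge T_i$. If $j$ is the only affordable auction, then $V_i = u_{i,j}$. The event that no auction other than $j$ is affordable is independent of $u_{i,j}$ and has probability at least $\rho$. Hence
\[
\E[V_i \mid R_i] \ge (1 - \rho)T_i + \rho\sum_{j \in R_i}\E[(u_{i,j} - T_i)^+] \ge T_i .
\]

Now let $\sigma_j$ be the probability that auction $j$ is sold. Then $\Pr[j \in R_i] \ge 1 - \sigma_j$ for every $i$, and $\sum_i \E[u_{i,j}^+] \ge \E[X_j] - \tau_j = 4\tau_j$. So the expected welfare is at least
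\[
\sum_j\Big(\sigma_j\tau_j + \frac{1 - \sigma_j}{4}\sum_i \E[u_{i,j}^+]\Big) \ge \sum_j \tau_j = \frac{\OPT}{5}. \qedhere
\]
\end{proof}

\section{Conclusion}

With independent auctions, uniform bidding and ex post ROI constraints, cost multipliers chosen from the prior guarantee a $\Theta(1/\log m)$ fraction of the optimal welfare, and polynomially many samples are enough. Multipliers that depend only on the bidder or only on the auction fall to $O(1/m)$, while simple menus reach a constant when all values are independent. Several questions remain. Our guarantee for multipliers covers non-uniform bidding only for a single bidder, and its constant is far too small to be of practical use. We also do not know whether a single sample suffices, or whether menus achieve a constant when the bidders' values in an auction are correlated.

\end{document}
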